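# Smooth Gap Functions and Their Stationary Points for Quasi-Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct gap functions for quasi-variational inequality problems (QVIPs) with smooth convex inequality constraints. They depend on the original variables only and are evaluated by solving one convex program. Under Abadie's constraint qualification, their zeros in the whole space are exactly the solutions. Under Slater's condition, they are as smooth as the data outside their zeros, and their squares are continuously differentiable. We then give two conditions under which stationary points are solutions. The second is a determinant condition involving only active constraints. It requires a compact feasible set and a large regularization parameter, and it also applies to Fukushima's gap function. Under boundedness, connectedness and regularity assumptions on the constraints, it is necessary for smooth merit functions without spurious stationary points to exist for all shifts and small perturbations of the mapping.

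**Keywords.** Quasi-variational inequality problem, gap function, stationary point, coherent orientation.

**Mathematics Subject Classification.** 65K10, 90C30, 90C33

## 1 Introduction

Let $F:\Re^n\to\Re^n$ and $g_i:\Re^n\times\Re^n\to\Re$, $i=1,\dots,m$, be given, and put
$$S(x)=\{y\in\Re^n\mid g_i(x,y)\le0,\ i=1,\dots,m\}.$$
The *quasi-variational inequality problem* (QVIP) asks for a point $x\in S(x)$ satisfying
$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in S(x).\tag{1}$$
Our standing assumptions are as follows.

**(A1)** $F$ is of class $C^k$ and each $g_i$ is of class $C^{k+1}$, where $1\le k\le\infty$.

**(A2)** Each $g_i(x,\cdot)$ is convex.

The set $S(x)$ is allowed to be empty. We write
$$s_i(x)=-g_i(x,x),\qquad a_i(x)=\nabla_yg_i(x,x),\qquad b_i(x)=-\nabla s_i(x).$$
The feasible set is $X=\{x\mid s_i(x)\ge0,\ i=1,\dots,m\}$, and the active set at $x\in X$ is $\mathscr I(x)=\{i\mid s_i(x)=0\}$. A prime denotes a Jacobian, and $t^+=\max\{t,0\}$.

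When $S$ is constant, (1) is a variational inequality problem (VIP), for which gap functions are a classical tool [1, 10, 20]. Giannessi [12] studied them for the QVIP. Fukushima [11] introduced a class of gap functions for the QVIP whose principal member is
$$f(x)=-\inf\{\varphi(x,d)\mid\langle a_i(x),d\rangle\le s_i(x),\ i=1,\dots,m\},\qquad \varphi(x,d)=\langle F(x),d\rangle+\tfrac12\langle d,Gd\rangle,\tag{2}$$
where $G$ is symmetric and positive definite. His main theorem states that, under a constraint qualification, $x$ solves (1) if and only if $x\in X$ and $f(x)=0$. This reformulation is constrained and nonsmooth, and it calls for a global minimizer. He asked for a reformulation with better properties, and in particular for a simple condition under which stationary points are solutions.

Later work has answered parts of this question. Taji [19] extended the regularized gap and D-gap functions to the QVIP. Harms, Kanzow and Stein [14] showed that the regularized gap function is smooth for a special class of problems and studied its nondifferentiability points in general. Smooth dual gap functions are known for special classes [5, 13]. Kubota and Fukushima [17] gave stationarity conditions and a barrier approximation for generalized Nash games. Bigi and Passacantando [2] proved that stationary points of a nonsmooth gap function are solutions under monotonicity assumptions on both the mapping and the constraints. Another line of work treats the Karush–Kuhn–Tucker (KKT) system, with the multipliers as additional unknowns. Global convergence is then obtained from a nonsingularity or $P_0$-matrix condition involving all the constraints [7, 8]; see [4] for a recent method based on a monotonicity condition of this kind.

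In this paper we strengthen Fukushima's theorem in the setting (2) in three steps.

- We construct a gap function $\psi$ on $\Re^n$ that is comparable to $f$ on bounded subsets of $X$ and needs no side constraint. Under Slater's condition, $\psi$ is of class $C^k$ outside its zeros and $\psi^2$ is continuously differentiable (Theorems 1 and 2).
- Stationary points of $\psi$ are solutions under Slater's condition and the nonsingularity condition of [8] (Theorem 3). If $X$ is compact and $G$ is a large multiple of the identity, a condition on the *active* constraints suffices, for $f$ as well as for $\psi$ (Theorem 4). It can hold when the condition of [8] fails at feasible points.
- For bounded, regular constraints with $X$ connected, the latter condition is necessary and sufficient, in a sense that is stable under perturbations of $F$. The necessity applies to every smooth merit function (Theorem 5).

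Several ingredients are borrowed. The linearized constraints come from [11, 20], and the product form of $\psi$ resembles the multiplicative barrier of Iri and Imai [15]. The determinant condition is a form of coherent orientation [16, 18], and the sign argument for $f$ is related to row sufficiency [3]. Degree and mountain pass arguments are standard in the study of solution sets [6, 9].

## 2 Gap Functions

We shall multiply the objective function in (2) by a weight that replaces the constraints. The weight is built from a function of two real variables. On the open set $\Omega=\{(z,s)\mid z<s^+\}$, define
$$\rho=\sqrt{16s^2+9z^2},\qquad r=4s-9z+\rho,\qquad P(z,s)=\frac z{\sqrt r}.$$
Put $P(0,s)=0$ for $s\le0$, and $P=+\infty$ at all other points outside $\Omega$. Subscripts $z$ and $s$ denote partial derivatives.

**Lemma 1** *We have $r>0$ on $\Omega$, and the following statements hold.*

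(i) *$P$ is lower semicontinuous on $\Re^2$, convex in $z$, and of class $C^\infty$ on $\Omega$. Moreover, $P(0,s)=0$ for all $s$.*

(ii) *$P\ge-\sqrt{|z|}/3$ everywhere. If $z<0$ and $s\le0$, then $P\le-\sqrt{|z|/12}$. If $s\ge0$ and $z\le s/2$, then $P\le\sqrt{z^+/7}$.*

(iii) *On $\Omega$ we have $P_s=-zQ$, where $Q=r_s/(2r^{3/2})>0$, and*
$$P_z\ge\frac1{3\sqrt r},\qquad |P_s|\le\tfrac43P_z.$$
*If in addition $s\ge0$, then $Q\ge P_z/(4s+9|z|)$.*

**Proof.** We use $4|s|\le\rho\le4|s|+3|z|$. If $z<0$, then $r\ge9|z|$, and $r\le12|z|$ when also $s\le0$. If $0\le z<s$, then $r>0$ follows from $r(0,s)=8s$ and $\rho^2-(9z-4s)^2=72z(s-z)$. If $0\le z\le s/2$, then $r\ge8s-9z\ge7z$. These bounds give (ii). Since $r$ vanishes at $z=s>0$, the function $P$ tends to $+\infty$ at such points. Together with the first bound in (ii), this gives lower semicontinuity.

On $\Omega$ we have $r_z=-9+9z/\rho$, $r_{zz}=144s^2/\rho^3$ and $r_s=4+16s/\rho$. Hence
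$$6\le-r_z\le12,\qquad r_{zz}\ge0,\qquad |z|r_{zz}\le3,\qquad 0<r_s\le8.$$
Differentiation gives
$$r^{5/2}P_{zz}=r|r_z|+\tfrac34zr_z^2-\tfrac12zrr_{zz}.$$
The right-hand side is at least $|r_z|(r-9|z|)\ge0$ for $z<0$, and at least $r(6-\frac32)$ for $z\ge0$. For $s\le0$, (ii) shows that $P(z,s)\to0$ as $z\uparrow0$. This proves (i).

Finally, $P_z=\kappa/(2r^{3/2})$ with $\kappa=2r-zr_z$. For $z\ge0$ we have $\kappa\ge2r+6z$, and for $z<0$ we have $\kappa\ge2r-12|z|\ge\frac23r\ge6|z|$. In both cases $\kappa\ge\max\{\frac23r,6|z|\}$, which gives the two displayed bounds in (iii). If $s\ge0$, then $r_s\ge4$ and $\kappa\le16s+36|z|$, which gives the last bound. □

Choose a nondecreasing $C^k$ function $\omega:\Re\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. An example is $\omega(t)=te^{-1/t}$ for $t>0$. Put
$$p(x)=\sum_{i=1}^m\omega(-s_i(x)),\qquad N(x,d)=p(x)-\varphi(x,d),$$
and define, with $e^{-\infty}=0$,
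$$\psi(x)=\max_{d\in\Re^n}\ N(x,d)^+\exp\Big(-\sum_{i=1}^mP\big(\langle a_i(x),d\rangle,s_i(x)\big)\Big).\tag{3}$$

The maximand is finite and jointly upper semicontinuous. It vanishes outside a set of vectors $d$ that is bounded locally uniformly in $x$. Therefore the maximum is attained, and $\psi$ is upper semicontinuous. When $\psi(x)>0$, the maximizer is the unique minimizer of the strictly convex function
$$\ell(x,d)=-\log N(x,d)+\sum_{i=1}^mP\big(\langle a_i(x),d\rangle,s_i(x)\big),$$
which is taken to be $+\infty$ where $N\le0$. Like $f(x)$, the value $\psi(x)$ depends only on $F(x)$, $s_i(x)$ and $a_i(x)$.

The constraint qualification in [11] is that of Abadie:

**(CQ)** For each $x\in X$, the tangent cone of $S(x)$ at $x$ is $\{d\mid\langle a_i(x),d\rangle\le0,\ i\in\mathscr I(x)\}$.

**Theorem 1** *We have $\psi\ge p\ge0$ on $\Re^n$. For each bounded subset of $X$ there is $C>0$ such that $f/C\le\psi\le Cf$ on that subset. Every zero of $\psi$ in $\Re^n$ solves QVIP (1), and the converse holds under (CQ).*

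**Proof.** Taking $d=0$ in (3) gives $\psi\ge p$. In particular, $\psi>0$ outside $X$.

Let $x$ range over a bounded subset of $X$, so that $p(x)=0$. The vectors $d$ with $\varphi(x,d)\le0$ are then uniformly bounded. If the maximand in (3) is positive at $d$, then $d$ is feasible in (2), and so $N(x,d)\le f(x)$. The lower bound on $P$ now yields $\psi\le Cf$. Conversely, let $\bar d$ solve (2). By convexity, $N(x,\bar d/2)\ge f(x)/2$. Since $\langle a_i(x),\bar d/2\rangle\le s_i(x)/2$, the last bound in Lemma 1(ii) yields $\psi\ge f/C$.

Thus $\psi(x)=0$ if and only if $x\in X$ and $d=0$ solves (2). The latter means that $\langle F(x),d\rangle\ge0$ on the cone displayed in (CQ). This cone contains $S(x)-x$, and under (CQ) it is the closed cone generated by $S(x)-x$. The last assertion follows. □

To study differentiability, we introduce the open set
$$U=\{x\mid\text{there is }v\text{ with }\langle a_i(x),v\rangle<s_i(x)^+,\ i=1,\dots,m\}.$$
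By scaling $v$, we see that $x\in U$ if and only if some $v$ satisfies $\langle a_i(x),v\rangle<0$ whenever $s_i(x)\le0$. If $g_i(x,y^0)<0$ for all $i$, then $v=y^0-x$ has this property by (A2). Hence $U=\Re^n$ under Slater's condition as assumed in [11, Theorem 3]. Also, (CQ) holds if $X\subseteq U$.

For $\lambda,D\in\Re^m$, let
$$H(x,\lambda)=F'(x)+\sum_{i=1}^m\lambda_ia_i'(x),\qquad M(x,\lambda,D)=H(x,\lambda)+\sum_{i=1}^mD_i\,a_i(x)b_i(x)^T.$$

**Theorem 2** *The function $\psi$ is locally Lipschitz on $U$ and of class $C^k$ on $\{x\in U\mid\psi(x)>0\}$. At a point $x$ of the latter set, the maximizer $d$ in (3) is nonzero, and*
$$\nabla\psi(x)=-\frac{\psi(x)}{N(x,d)}\,M(x,\lambda,D)^Td\tag{4}$$
*for certain vectors $\lambda,D$ with positive components. On all of $U$, the function $\psi^2$ is of class $C^1$, and $\exp(-1/\psi)$, defined as $0$ where $\psi=0$, is of class $C^k$.*

**Proof.** Let $x\in U$ with $\psi(x)>0$, and write $z_i=\langle a_i(x),d\rangle$. We first show that $(z_i,s_i)\in\Omega$ for every $i$. An index for which this fails has $z_i=0$ and $s_i\le0$. Replace $d$ by $d+tv$, where $v$ is as in the definition of $U$ and $t>0$ is small. By Lemma 1(ii), the term of $\ell$ belonging to such an index decreases by at least a positive multiple of $\sqrt t$. The other terms change by $O(t)$. This contradicts the minimality of $d$.

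If $d=0$, it follows that all $s_i$ are positive. Then $N(x,d)=p(x)=0$, which is impossible. Hence $d\ne0$.

The equation $\nabla_d\ell(x,d)=0$ reads
$$F(x)+Gd+\sum_i\lambda_ia_i(x)=0,\qquad\lambda_i=NP_z(z_i,s_i)>0.\tag{5}$$
Since $\nabla^2_{dd}\ell\succeq G/N$, the implicit function theorem gives a $C^k$ solution $d(\cdot)$ of this equation near $x$. By convexity it is the minimizer of $\ell$. Hence $\psi=\exp(-\ell(\cdot,d(\cdot)))$ is of class $C^k$ near $x$, and
$$\nabla\psi=-\psi\nabla_x\ell=\frac\psi N\Big(\nabla p-H(x,\lambda)^Td+N\sum_iP_s(z_i,s_i)\,b_i\Big).\tag{6}$$
Here $\nabla p=\sum_i\omega'(-s_i)b_i$, and $s_i<0$ implies $z_i<0$. As $P_s=-zQ$, formula (4) holds with
$$D_i=NQ(z_i,s_i)+\frac{\omega'(-s_i)}{|z_i|}>0,\tag{7}$$
where the last term is omitted if $s_i\ge0$.

We turn to the behavior near the zeros of $\psi$. Being nonnegative and upper semicontinuous, $\psi$ is continuous at these points. Given $\bar x\in U$, choose $v$, $\delta>0$ and a closed ball about $\bar x$ on which $\langle a_i(x),v\rangle\le s_i(x)^+-2\delta$ for all $i$. Consider the points of this ball with $\psi(x)>0$. There $d$ and $N$ are bounded, and so is $\psi/N$ by Lemma 1(ii).

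We claim that $\lambda$ is bounded as well. By (5), the sum $\sum_i\lambda_i\langle a_i,d-v\rangle$ is bounded. If $\langle a_i,d-v\rangle<\delta$, then $z_i\le s_i^+-\delta$. Thus $(z_i,s_i)$ lies in a fixed compact subset of $\Omega$, and $\lambda_i$ is bounded. Each remaining term of the sum is at least $\delta\lambda_i$, and the claim follows.

Since $|NP_s|\le\frac43\lambda_i$, formula (6) shows that $\nabla\psi$ is bounded. Hence $\psi$ is Lipschitz on the ball, and $\psi^2$ is of class $C^1$.

Let $r_i,\rho_i$ be the values of $r,\rho$ at $(z_i,s_i)$. Lemma 1(iii) and the inequality $r\le5\rho$ give
$$1/N=O(1/\psi),\qquad r_i^{-1/2}\le3\lambda_i/N,\qquad1/\rho_i\le5/r_i.$$
The derivatives of $\ell$ and $\nabla_d\ell$ of orders $1$ to $k$ are polynomials in these three kinds of quantities, with bounded coefficients. The inverse of $\nabla^2_{dd}\ell$ is bounded. By repeated differentiation of $\nabla_d\ell(x,d(x))=0$, each derivative of $d(\cdot)$ of order at most $k$ is bounded by a constant times a power of $1/\psi$. The same is therefore true of the derivatives of $\psi$.

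Consequently, all derivatives of $\exp(-1/\psi)$ of order at most $k$ tend to zero at the zeros of $\psi$. By the mean value theorem, a continuous function that vanishes on a closed set, is $C^1$ outside it, and has a gradient tending to zero at that set, is $C^1$ everywhere. Applying this fact inductively completes the proof. □

## 3 Stationary Points

We call $x\in X$ *stationary* for a function $\theta$ on $X$ if
$$\liminf_{t\downarrow0}\frac{\theta(x+tv)-\theta(x)}t\ge0\qquad\text{whenever }\langle b_i(x),v\rangle\le0\text{ for all }i\in\mathscr I(x).$$
For $f$, this is the condition considered in [11, Section 3] when $X$ is convex and the active $b_i(x)$ are linearly independent. If $\theta$ is differentiable at $x$, Farkas' lemma shows that stationarity is equivalent to
$$\nabla\theta(x)+\sum_i\mu_ib_i(x)=0,\qquad\mu\ge0,\qquad\mu_i=0\ \text{ for }i\notin\mathscr I(x).\tag{8}$$
A stationary point that does not solve (1) is called *spurious*.

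**Theorem 3** *Let $G$ be any symmetric positive definite matrix. Suppose that $x\in U$ and that $M(x,\lambda,D)$ is nonsingular for all $\lambda,D$ with positive components. If $\nabla(\psi^2)(x)=0$, or if $x$ is stationary for $\psi$ on $X$, then $x$ solves QVIP (1).*

**Proof.** Suppose that $\psi(x)>0$. In the first case, (4) gives $M(x,\lambda,D)^Td=0$. In the second case, $z_i<0$ for $i\in\mathscr I(x)$, so (4) and (8) give
$$M(x,\lambda,\tilde D)^Td=0,\qquad\tilde D_i=\begin{cases}D_i+N\mu_i/(\psi|z_i|),&i\in\mathscr I(x),\\ D_i,&\text{otherwise.}\end{cases}\tag{9}$$
Both conclusions contradict $d\ne0$. Hence $\psi(x)=0$, and Theorem 1 applies. □

Suppose that the hypotheses of Theorem 3 hold at every point and that $p(x)\to\infty$ as $\|x\|\to\infty$. Then $\psi^2$ is a $C^1$ function on $\Re^n$ with compact level sets, all of whose stationary points are solutions. Steepest descent with the Armijo rule therefore generates a bounded sequence whose cluster points solve (1).

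Let $A$ and $B$ be the matrices with rows $a_i^T$ and $b_i^T$, and let $A_J,B_J$ consist of the rows indexed by $J\subseteq\{1,\dots,m\}$. The matrix $M$ is the one whose nonsingularity is required by the interior point method of [8]. It is nonsingular if $H$ is nonsingular and $BH^{-1}A^T$ is a $P_0$-matrix, and [8] verifies nonsingularity for several classes of QVIPs. It is also nonsingular for every monotone VIP on a bounded polyhedron described by linear inequalities, since it is then positive definite.

The hypothesis of Theorem 3 involves constraints that are far from active. To avoid this, define
$$\Delta_J(x,\lambda)=\det\begin{pmatrix}H(x,\lambda)&A_J(x)^T\\-B_J(x)&0\end{pmatrix},\qquad\Delta_\emptyset(x,\lambda)=\det H(x,\lambda),$$
and consider the following orientation condition.

**(O)** $\Delta_J(x,\lambda)>0$ whenever $x\in X$, $\lambda\ge0$ and $\operatorname{supp}\lambda\subseteq J\subseteq\mathscr I(x)$.

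When $H$ is nonsingular, $\Delta_J=\det H\cdot\det(B_JH^{-1}A_J^T)$. So (O) holds if, for all $x\in X$ and $\lambda\ge0$ supported on $\mathscr I(x)$, we have $\det H>0$ and $B_{\mathscr I(x)}H^{-1}A_{\mathscr I(x)}^T$ is a $P$-matrix. Condition (O) is unchanged when a constant vector is added to $F$.

For a $C^1$ mapping $\Phi$, write $\|\Phi\|_X=\max_{x\in X}(\|\Phi(x)\|+\|\Phi'(x)\|)$.

**Theorem 4** *Suppose that $X$ is compact and (O) holds. Then there is $\varepsilon>0$ with the following property. If $G=\alpha I$ with $\alpha>1/\varepsilon$, then neither $\psi$ nor $f$ has a spurious stationary point on $X$. This remains true when $F$ is replaced, in the QVIP and in both gap functions, by any $C^1$ mapping $\tilde F$ with $\|\tilde F-F\|_X<\varepsilon$.*

**Proof.** Taking $J=\mathscr I(x)$ in (O) shows that the active $a_i(x)$ are linearly independent. In particular, $X\subseteq U$.

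Suppose that the assertion fails. Then there are sequences $\tilde F\to F$, $\alpha\to\infty$ and $x\to\bar x\in X$ such that $x$ is a spurious stationary point, either always for $\psi$ or always for $f$. We suppress the sequence index and pass to subsequences as needed. Let $d\ne0$ solve the problem in (3) or (2), respectively. Let $\lambda\ge0$ be given by (5) in the first case, and let it be a KKT multiplier of (2) in the second. Put $z_i=\langle a_i(x),d\rangle$, and let $H$ be formed with $\tilde F$ at $(x,\lambda)$. In both cases,
$$\tilde F(x)+\alpha d+\sum_i\lambda_ia_i(x)=0.\tag{10}$$
Since $\varphi(x,d)\le0$, we have $\alpha\|d\|\le2\|\tilde F(x)\|$. Thus $\alpha d$ is bounded, $d\to0$ and $N(x,d)\to0$.

Let $i\notin\mathscr I(\bar x)$. Then $(z_i,s_i)\to(0,s_i(\bar x))\in\Omega$. For $\psi$, this implies $\lambda_i\to0$ and $D_i\to0$. For $f$, it implies that $\lambda_i=0$ eventually. By (10) and linear independence, the other components of $\lambda$ are bounded. We may thus assume that $\lambda\to\bar\lambda\ge0$, with $\operatorname{supp}\bar\lambda\subseteq\mathscr I(\bar x)$.

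We next construct $\xi\in\Re^m$ and $\sigma\in[0,1]^m$ such that
$$H^Td+B^T\xi=0,\qquad\sigma_iz_i=(1-\sigma_i)\xi_i\quad(i=1,\dots,m),\tag{11}$$
and
$$\sigma_i\to0\ \text{ if }i\notin\mathscr I(\bar x),\qquad\sigma_i\to1\ \text{ if }\bar\lambda_i>0.\tag{12}$$

For $\psi$, take $\xi_i=\tilde D_iz_i$ and $\sigma_i=\tilde D_i/(1+\tilde D_i)$, with $\tilde D$ as in (9). Then (11) holds. If $i\notin\mathscr I(\bar x)$, then eventually $\tilde D_i=D_i$, which tends to zero. If $\bar\lambda_i>0$, then (5), (7) and Lemma 1(iii) give
$$\tilde D_i\ge\frac{\lambda_i}{4s_i+9|z_i|}\to\infty.$$
Hence (12) holds.

For $f$, fix one member of the sequence. By duality, the function
$$u(\cdot)=\frac1{2\alpha}\Big\|\tilde F(\cdot)+\sum_i\lambda_ia_i(\cdot)\Big\|^2+\sum_i\lambda_is_i(\cdot)$$
satisfies $f\le u$ everywhere and $f(x)=u(x)$. So $x$ is stationary for $u$ on $X$. By (10), $\nabla u(x)=-H^Td-B^T\lambda$. Therefore (8) gives the first equation of (11) with $\xi=\lambda-\mu$. Moreover, $\lambda_iz_i=\lambda_is_i\ge0$ and $\mu_iz_i\le\mu_is_i=0$, so that $\xi_iz_i\ge0$.

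Put $\sigma_i=|\xi_i|/(|\xi_i|+|z_i|)$ when the denominator is positive. When it is zero, put $\sigma_i=1$ if $\lambda_i>0$, and $\sigma_i=0$ otherwise. Then (11) holds. If $i\notin\mathscr I(\bar x)$, then eventually $\lambda_i=\mu_i=0$, and so $\sigma_i=0$. If $\bar\lambda_i>0$, then eventually $z_i=s_i$. Either $s_i=0$ and $\sigma_i=1$, or $\mu_i=0$ and $\sigma_i=\lambda_i/(\lambda_i+s_i)$. Since $s_i\to0$, (12) follows.

Now let $\Sigma=\operatorname{diag}(\sigma)$. By (11), the nonzero vector $(d,-\xi)$ is a left null vector of
$$\begin{pmatrix}H&A^T\Sigma\\-B&I-\Sigma\end{pmatrix}.$$
Expand the determinant by linearity in the last $m$ columns and pass to the limit, assuming $\sigma\to\bar\sigma$. We obtain
$$0=\sum_J\Big(\prod_{i\in J}\bar\sigma_i\prod_{i\notin J}(1-\bar\sigma_i)\Big)\Delta_J(\bar x,\bar\lambda).$$
The weights are nonnegative and sum to one. By (12), they vanish unless $\operatorname{supp}\bar\lambda\subseteq J\subseteq\mathscr I(\bar x)$. The sum is therefore positive by (O), a contradiction. □

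As an illustration, let $n=1$, $F(x)=x-q$ and $S(x)=[0,\,2-\frac12\sin\pi x]$, described by its two bounds. Then $X=[0,2]$. The determinants in (O) equal $1$, except for the upper constraint at $x=2$, where the value is $1+\pi/2$. So Theorem 4 applies for every $q$. On the other hand, at the feasible point $x=1$ we have $M=1+D_1+(1-\pi/2)D_2$, which vanishes for suitable $D>0$. Thus the condition of [8] fails.

In this example the threshold for $\alpha$ cannot be chosen independently of $q$, at least for $f$. Indeed, for $q=1+\alpha+2/(\pi-2)$, direct differentiation shows that $x=1$ is a spurious stationary point of $f$.

In the rest of this section we show that (O) cannot be weakened by choosing a different smooth function. We use the following assumption, which implies that $X$ is compact.

**(A3)** For every $x\in\Re^n$ there is $y$ with $g_i(x,y)<0$ for all $i$, and all the sets $S(x)$ lie in one bounded set.

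By a *smooth merit function* we mean a function $\theta$ that is continuous and nonnegative on $X$, vanishes in $X$ exactly at the solutions, and is of class $C^1$ in a neighborhood of every other point of $X$. No restriction is placed on how $\theta$ is obtained.

**Lemma 2** *Suppose that $X$ is compact and connected, and that for each $x\in X$ some $w$ satisfies $\langle b_i(x),w\rangle<0$ for all $i\in\mathscr I(x)$. If a smooth merit function has no spurious stationary point on $X$, then the solution set is connected.*

**Proof.** Suppose that the solution set is the union of disjoint nonempty compact sets $Z_1$ and $Z_2$. Let $\mathscr K$ be the family of compact connected subsets of $X$ that meet both. It contains $X$. Put
$$c=\inf_{K\in\mathscr K}\max_{x\in K}\theta(x).$$
Every $K\in\mathscr K$ meets the compact set $\{x\in X\mid\operatorname{dist}(x,Z_1)=\frac12\operatorname{dist}(Z_1,Z_2)\}$, on which $\theta$ is positive. Hence $c>0$.

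No point $x$ of the compact set $Y=\{x\in X\mid\theta(x)\ge c/2\}$ is stationary. Adding a small multiple of $w$ to a descent direction, we find $v$ with
$$\langle\nabla\theta(x),v\rangle<0,\qquad\langle b_i(x),v\rangle<0\quad(i\in\mathscr I(x)).$$
These inequalities persist at nearby points of $X$. A partition of unity therefore gives a continuous field $v(x)$ on $Y$ that satisfies them. By compactness, there is $\eta>0$ such that
$$x+tv(x)\in X,\qquad\theta(x+tv(x))\le\theta(x)-\eta t$$
for all $x\in Y$ and all sufficiently small $t\ge0$, uniformly in $x$.

For small $\tau\in(0,1/\eta)$, define $T(x)=x+\tau(\theta(x)-c/2)v(x)$ on $Y$ and $T(x)=x$ elsewhere. This is a continuous map of $X$ into itself that fixes the solutions, so it maps $\mathscr K$ into $\mathscr K$. Moreover,
$$\theta(T(x))-c/2\le(1-\eta\tau)(\theta(x)-c/2)^+.$$
Taking the maximum over $K$ and the infimum over $\mathscr K$ gives $c/2\le(1-\eta\tau)c/2$, which is impossible. □

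**Lemma 3** *Assume (A3). Let $\bar x\in X$ and $\bar\lambda\ge0$ satisfy*
$$F(\bar x)+\sum_i\bar\lambda_ia_i(\bar x)=0,\qquad\operatorname{supp}\bar\lambda=\mathscr I(\bar x)=J,\qquad\Delta_J(\bar x,\bar\lambda)<0.$$
*Then the solution set is disconnected.*

**Proof.** Let $y(x)$ be the projection of $x-F(x)$ onto $S(x)$, and put $R(x)=x-y(x)$. The zeros of $R$ are the solutions of (1), and $\bar x$ is one of them. The map $S$ has a closed graph and is lower semicontinuous by Slater's condition. Thus $y(\cdot)$ is continuous. It is also bounded, so $R$ has Brouwer degree $1$ on every large ball.

Consider the equations
$$y-x+F(x)+\sum_{i\in J}\lambda_i\nabla_yg_i(x,y)=0,\qquad-g_i(x,y)=0\quad(i\in J).\tag{13}$$
Their Jacobian with respect to $(y,\lambda_J)$ at $(\bar x,\bar x,\bar\lambda_J)$ is
$$L=\begin{pmatrix}W&A_J^T\\-A_J&0\end{pmatrix},\qquad W=I+\sum_{i\in J}\bar\lambda_i\nabla^2_{yy}g_i(\bar x,\bar x).$$
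The matrix $W$ is positive definite, and $A_J$ has full row rank because $\Delta_J\ne0$. Hence $\det L>0$, and (13) has a $C^1$ solution $(y,\lambda_J)$ for $x$ near $\bar x$. Its multipliers remain positive and the other constraints remain inactive, so its first component is $y(x)$.

Differentiating (13) at $\bar x$ gives $H=WR'-A_J^T\lambda_J'$ and $B_J=A_JR'$. Equivalently,
$$L\begin{pmatrix}R'&0\\-\lambda_J'&I\end{pmatrix}=\begin{pmatrix}H&A_J^T\\-B_J&0\end{pmatrix}.$$
It follows that $\det R'(\bar x)<0$. Thus $\bar x$ is an isolated zero of index $-1$. Since the total degree is $1$, there is another zero. □

**Theorem 5** *Assume (A3), and let $X$ be connected. Suppose that, for each $x\in X$, each of the families $\{a_i(x)\}_{i\in\mathscr I(x)}$ and $\{b_i(x)\}_{i\in\mathscr I(x)}$ is linearly independent. Then the following statements are equivalent.*

(a) *Condition (O) holds.*

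(b) *For each $q\in\Re^n$ there is $\varepsilon>0$ such that, for every $C^1$ mapping $\tilde F$ with $\|\tilde F-F-q\|_X<\varepsilon$, the function $\psi$ formed with $\tilde F$ and $G=\alpha I$, $\alpha>1/\varepsilon$, has no spurious stationary point on $X$.*

(c) *For each $q\in\Re^n$ there is $\varepsilon>0$ such that, for every such $\tilde F$, the QVIP with mapping $\tilde F$ admits some smooth merit function without spurious stationary points on $X$.*

**Proof.** Theorem 4 applied to $F+q$ shows that (a) implies (b). Theorems 1 and 2 show that (b) implies (c).

Suppose that (a) fails. Then $\Delta_J(\bar x,\bar\lambda)\le0$ for some $\bar x\in X$ and $\bar\lambda\ge0$ with $\operatorname{supp}\bar\lambda\subseteq J\subseteq\mathscr I(\bar x)$. Put
$$q=-F(\bar x)-\sum_i\bar\lambda_ia_i(\bar x),$$
and let $\varepsilon>0$ be arbitrary.

There are arbitrarily small matrices $E$ such that $\Delta_J(\bar x,\bar\lambda)$ becomes negative when $H$ is replaced by $H+E$. To see this, suppose first that $|J|=n$. Then $\Delta_J=\det A_J\det B_J\ne0$, and $E=0$ will do. If $|J|<n$, choose nonsingular matrices $V_1,V_2$ with $V_1A_J^T=(I,0)^T$ and $B_JV_2=(I,0)$. Then $\Delta_J$ is a nonzero constant times the determinant of the lower right block of $V_1HV_2$ of order $n-|J|$. A singular square matrix is a limit of matrices with determinants of either prescribed sign, and the claim follows.

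Since the active $b_i(\bar x)$ are linearly independent, there are points $\hat x\in X$ arbitrarily near $\bar x$ with $\mathscr I(\hat x)=J$. Choose $\hat\lambda\ge0$ near $\bar\lambda$ with support $J$, and define
$$\tilde F(x)=F(x)-F(\hat x)-\sum_i\hat\lambda_ia_i(\hat x)+E(x-\hat x).$$
Take $E$ small, and then $(\hat x,\hat\lambda)$ sufficiently near $(\bar x,\bar\lambda)$. We have $\|\tilde F-F-q\|_X<\varepsilon$, and Lemma 3 applies to $\tilde F$ at $(\hat x,\hat\lambda)$. The solution set for $\tilde F$ is therefore disconnected. By Lemma 2, every smooth merit function for this problem has a spurious stationary point. Hence (c) fails. □

The two lemmas also show that no monotonicity condition on $F$ alone can suffice. Let $n=2$, $F(x)=x-(1,1)^T$ and
$$S(x)=[-3,\,-2\tanh x_2]\times[-3,\,-2\tanh x_1].$$
Assumption (A3) holds, and $X$ is star-shaped about $(-3,-3)^T$. In Lemma 2 we may take $w_j=1$ if $x_j=-3$ and $w_j=-1$ otherwise. At $\bar x=0$ the two upper constraints are active with multipliers equal to $1$, and $\Delta_J=-3$. Thus every smooth merit function for this problem has a spurious stationary point on $X$.

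## 4 Concluding Remarks

Theorems 3 and 4 complement each other. The first allows dependent active constraints, an arbitrary matrix $G$ and infeasible points. The second uses only active constraints, but it requires their linear independence, and its threshold for $G$ is not explicit. An explicit threshold would be useful in computation, as would a numerical comparison of the convex program (3) with the quadratic program (2).

Our smoothness results are confined to $U$, and some restriction of this kind is unavoidable for continuous formulas in the values $F(x)$, $s_i(x)$, $a_i(x)$. If $x\in X\setminus U$, then $\sum_i\mu_ia_i(x)=0$ for some nonzero $\mu\ge0$ supported on $\mathscr I(x)$. Replacing $a_j(x)$ by $a_j(x)-\varepsilon F(x)/\mu_j$, where $\mu_j>0$, produces data that satisfy the KKT conditions with multiplier $\mu/\varepsilon$. A continuous formula that vanishes on all KKT data therefore vanishes at $x$, whether or not $x$ is a solution. Points outside $U$ occur in generalized Nash games with shared constraints, and the differentiability results of this paper do not cover them.
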